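\documentclass[leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}[section]

\title{A Short Convergence Proof of the Alternating Direction Method of Multipliers for Blind Ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind ptychography recovers a sample and the beam that illuminates it from overlapping diffraction patterns. Chang, Enfedaque and Marchesini proved that a generalized alternating direction method of multipliers (ADMM) for this problem converges to a stationary point. Their proof rests on the Kurdyka--{\L}ojasiewicz theory of nonsmooth functions. We give a short and complete proof that uses only calculus and the classical gradient inequality for analytic functions. The amplitude constraints are removed by writing each pixel as $C\sin(r)e^{\mathrm i\varphi}$, and a summability lemma that refers only to values and gradients makes it unnecessary to track the new variables. The proof allows half the original penalty parameter. It also shows that the exit waves converge without the sufficient-overlap assumption.
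\end{abstract}

\noindent\textbf{Key words.} Blind ptychography; ADMM; {\L}ojasiewicz inequality

\noindent\textbf{AMS subject classifications.} 26E05, 49N45, 65K10, 90C26

\section{Introduction}\label{intro}

In ptychography a coherent beam is moved across a specimen, and the far-field intensity is recorded at each position. Neighboring positions overlap, and this redundancy makes up for the missing phases. In the discrete setting, the image is $u\in\mathbb C^n$ and the probe is $\omega\in\mathbb C^{\bar m}$. For $0\le j\le J-1$, the window $\mathcal S_j$ consists of $\bar m$ distinct rows of the $n\times n$ identity matrix. Given intensities $f\in\mathbb R^m_+$ with $m=J\bar m$, the blind ptychographic phase retrieval problem is
\begin{equation}\label{BP}
\text{BP-PR:}\qquad \text{find }\omega,u\ \text{ with }\ |\mathcal A(\omega,u)|^2=f,\qquad
\mathcal A(\omega,u):=\big(\mathcal F(\omega\circ\mathcal S_ju)\big)_{j=0}^{J-1}.
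\end{equation}
Here $\mathcal F$ is the unitary discrete Fourier transform, and the vectors $\omega\circ\mathcal S_ju$ are the exit waves. The product $\circ$ and all scalar functions of vectors act entrywise. We regard $\mathbb C^d$ as a real Euclidean space with $\langle x,y\rangle:=\Re\sum_t x(t)\overline{y(t)}$, so derivatives and analyticity are meant in the real sense. We write $\|x\|_M^2:=\langle Mx,x\rangle$.

\subsection{State-of-the-art convergence proofs}
Hesse \emph{et al.} \cite{HLST} proved convergence of a proximal block method for \eqref{BP}. Chang, Enfedaque and Marchesini \cite{CEM} then proposed a generalized ADMM; see \cite{CYM} for a survey. Their main result \cite[Theorem 1]{CEM} is that the whole sequence of iterates converges to a stationary point. It assumes sufficient overlap, bounded preconditioning matrices, and a penalty parameter $\beta>4L$, where $L$ is the Lipschitz constant of the gradient of the data term. Two lines of work bear on this result.

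\subsubsection{The nonsmooth framework}
The proof in \cite{CEM} follows the Kurdyka--{\L}ojasiewicz (KL) scheme \cite{ABS}. After showing descent and boundedness, it constructs a subgradient of the augmented Lagrangian and estimates it term by term. It then obtains the nonsmooth KL property from semi-algebraic and subanalytic geometry (see \cite{BDL}), and refers to the literature for the final step. Related analyses of ADMM with multiaffine or nonlinear constraints, by Gao, Goldfarb and Curtis \cite{GGC}, Hien and Papadimitriou \cite{HP}, and Chao \emph{et al.} \cite{CCEK}, also work with subdifferentials and nonsmooth KL inequalities.

\subsubsection{The classical gradient inequality}
For unconstrained analytic problems, Absil, Mahony and Andrews \cite{AMA} derived convergence of descent methods from the inequality of {\L}ojasiewicz \cite{Loj}. Schneider and Uschmajew \cite[Proposition 2.2]{SU} transferred that inequality to a constraint set through an analytic parametrization that satisfies an openness condition. Theirs is the closest precedent for our change of variables. A different analytic lifting is used for manifold constraints in \cite[Appendix B]{GP}.

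\subsection{Motivations and Contributions}
The only nonsmooth part of the model in \cite{CEM} is the requirement that each pixel lie in a disc. A disc is the image of the plane under an analytic periodic map, so nonsmooth theory should be avoidable. The obstacle is that this map is singular, and a short step in the disc need not lift to a comparably short step in the plane. We therefore arrange the proof so that two lifted points are never compared. The contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{CEM} for every $\beta>2L$ (Theorem \ref{thm1}). The entire argument consists of Lemma \ref{lemL} and Appendices \ref{apA}--\ref{apC}. It needs no subdifferential calculus, no estimates of individual frames, no nonsmooth KL theorem and no abstract convergence theorem.
\item We deduce by a rescaling the second theorem of \cite{CEM}, which is stated there without proof (Theorem \ref{thm2}).
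\item We show that the exit waves converge with no overlap assumption, and that the assumption holds automatically if their limit reaches every pixel (Theorem \ref{thm3}).
\end{itemize}

Several ingredients are known. The descent computation is the usual one for nonconvex ADMM, and the threshold $2L$ comes with it; see \cite{HLR}, and \cite[Lemma S2]{AGV} for a bilinear coupling. Bounding an optimality residual by local Lipschitz continuity is also standard \cite{ABS,HP}. Lemma \ref{lemS} is a variant of the {\L}ojasiewicz length argument \cite{AMA}. Its covering step is that of Attouch and Bolte \cite{AB}, and Ochs \cite{Ochs} already replaced step lengths by an abstract sequence.

Sections \ref{sec2} and \ref{sec3} recall the models and algorithms. Section \ref{sec4} states the convergence results, and section \ref{sec5} concludes. The proofs for section \ref{sec4} are in the appendices.

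\section{Models}\label{sec2}

Fix $\varepsilon>0$, and put $\rho(x):=\sqrt{|x|^2+\varepsilon}$ and $c_t:=\sqrt{f(t)+\varepsilon}$. The data term of \cite{CEM} is $\mathcal G(z):=\sum_t g_t(z(t))$, where
\begin{equation}\label{metric}
g_t(x):=\begin{cases}
\tfrac12(\rho(x)-c_t)^2,&\text{penalized amplitude Gaussian metric (pAGM)},\\[2pt]
\tfrac12\rho(x)^2-c_t^2\log\rho(x),&\text{penalized intensity Poisson metric (pIPM)}.
\end{cases}
\end{equation}
For constants $C_\omega,C_u>0$, let $\mathscr X_1:=\{\omega:\|\omega\|_\infty\le C_\omega\}$ and $\mathscr X_2:=\{u:\|u\|_\infty\le C_u\}$. The two models are
\[
\text{Model I:}\ \min_{\omega\in\mathscr X_1,\,u\in\mathscr X_2}\mathcal G(\mathcal A(\omega,u)),
\qquad
\text{Model II:}\ \min_{\omega\in\mathscr X_1,\,u\in\mathscr X_2}\mathcal G(\mathcal A(\omega,u))+\tau\widehat{\mathcal G}(\mathcal F\omega).
\]
Here $\tau>0$, and $\widehat{\mathcal G}$ is built as in \eqref{metric} from the diffraction pattern of the probe alone.

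\begin{lem}[Lipschitz property]\label{lemL}
The functions $\mathcal G$ and $\widehat{\mathcal G}$ are real analytic and have globally Lipschitz gradients.
\end{lem}
\begin{proof}
Analyticity follows from $\rho^2\ge\varepsilon>0$. Identify $\mathbb C$ with $\mathbb R^2$, and set $p=1$ for pAGM and $p=2$ for pIPM. Then
\[
\nabla^2g_t(x)=I-(c_t/\rho)^p\big(I-p\,xx^T/\rho^2\big).
\]
The matrix in parentheses has its eigenvalues in $[-1,1]$, so $\|\nabla^2g_t\|\le1+(c_t/\sqrt\varepsilon)^p$.
\end{proof}

From now on $L$ and $\widehat L$ denote any Lipschitz constants of $\nabla\mathcal G$ and $\nabla\widehat{\mathcal G}$, and $R$ denotes the maximum of $\|\mathcal A(\omega,u)\|$ over $\mathscr X_1\times\mathscr X_2$.

\section{Numerical Algorithms}\label{sec3}

\subsection{Generalized ADMM for Model I}
Let $X=(\omega,u,z,\Lambda)$ and $\mathscr K:=\mathscr X_1\times\mathscr X_2\times\mathbb C^m\times\mathbb C^m$. The augmented Lagrangian of \cite{CEM} is $\Upsilon_\beta=\Upsilon+\mathbb I_{\mathscr K}$, where $\mathbb I_{\mathscr K}$ is the indicator function and $\Upsilon$ is the analytic function
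\[
\Upsilon(X):=\mathcal G(z)+\langle\Lambda,z-\mathcal A(\omega,u)\rangle+\tfrac\beta2\|z-\mathcal A(\omega,u)\|^2 .
\]
Since $\mathscr K$ is convex, the stationarity condition $0\in\partial\Upsilon_\beta(X^\star)$ means that
\begin{equation}\label{stat}
X^\star\in\mathscr K\quad\text{and}\quad\langle\nabla\Upsilon(X^\star),X-X^\star\rangle\ge0\quad\forall X\in\mathscr K.
\end{equation}

\noindent\textbf{Algorithm 1} \cite{CEM}\textbf{.} Start from any $\omega^0,u^0$, with $z^0=\mathcal A(\omega^0,u^0)$ and $\Lambda^0=0$. For $k\ge0$ perform
\[
\left\{
\begin{aligned}
&\text{Step 1:}&&\omega^{k+1}\in\arg\min_{\omega\in\mathscr X_1}\ \Upsilon(\omega,u^k,z^k,\Lambda^k)+\tfrac{\alpha_1}2\|\omega-\omega^k\|^2_{M_1^k},\\
&\text{Step 2:}&&u^{k+1}\in\arg\min_{u\in\mathscr X_2}\ \Upsilon(\omega^{k+1},u,z^k,\Lambda^k)+\tfrac{\alpha_2}2\|u-u^k\|^2_{M_2^k},\\
&\text{Step 3:}&&z^{k+1}\in\arg\min_{z\in\mathbb C^m}\ \Upsilon(\omega^{k+1},u^{k+1},z,\Lambda^k),\\
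&\text{Step 4:}&&\Lambda^{k+1}=\Lambda^k+\beta\big(z^{k+1}-\mathcal A(\omega^{k+1},u^{k+1})\big).
\end{aligned}
\right.
\]
Here $\alpha_1,\alpha_2>0$, and the preconditioning matrices $M_1^k,M_2^k$ are diagonal and positive semidefinite. The choice $M_1^k=M_2^k=0$ gives standard ADMM. The objectives of Steps 1 and 2 are quadratic, and since $\mathcal F$ is unitary their Hessians are
\begin{equation}\label{hess}
H_1^k:=\beta\operatorname{Diag}\Big(\sum\nolimits_j|\mathcal S_ju^k|^2\Big)+\alpha_1M_1^k,\qquad
H_2^k:=\beta\operatorname{Diag}\Big(\sum\nolimits_j\mathcal S_j^T|\omega^{k+1}|^2\Big)+\alpha_2M_2^k.
\end{equation}

\subsection{Generalized ADMM for Model II}
Now $z=(z_1,z_2)$ and $\Lambda=(\Lambda_1,\Lambda_2)$ lie in $\mathbb C^m\times\mathbb C^{\bar m}$. With the residuals $r_1:=z_1-\mathcal A(\omega,u)$ and $r_2:=z_2-\mathcal F\omega$, set
\[
\widehat\Upsilon:=\mathcal G(z_1)+\tau\widehat{\mathcal G}(z_2)+\sum\nolimits_{l=1,2}\Big(\langle\Lambda_l,r_l\rangle+\tfrac{\beta_l}2\|r_l\|^2\Big).
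\]
\textbf{Algorithm 2} \cite{CEM}\textbf{.} Perform Steps 1--3 with $\widehat\Upsilon$ in place of $\Upsilon$, and then set $\Lambda_l^{k+1}=\Lambda_l^k+\beta_lr_l^{k+1}$ for $l=1,2$.

\section{Convergence Analysis}\label{sec4}

We use one result from the literature.

\medskip
\noindent\textbf{{\L}ojasiewicz inequality} \cite[p.~92]{Loj}\textbf{.} \emph{Let $F:\mathbb R^N\to\mathbb R$ be real analytic and let $\xi^\star\in\mathbb R^N$. There are $\theta\in(0,1)$ and $C>0$ such that, for all $\xi$ in an open neighborhood of $\xi^\star$,}
\begin{equation}\label{loj}
|F(\xi)-F(\xi^\star)|^\theta\le C\|\nabla F(\xi)\|.
\end{equation}

We write $O(d_k)$ for a quantity whose norm is at most a fixed multiple of $d_k$ for all large $k$.

\begin{lem}[Summability]\label{lemS}
Let $F:\mathbb R^N\to\mathbb R$ be real analytic, let $\{v_k\}$ be a nonincreasing real sequence, and put $d_k:=\sqrt{v_k-v_{k+1}}$. If some bounded sequence $\{\xi^k\}$ satisfies
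\[
v_{k+1}\le F(\xi^k)\le v_k\qquad\text{and}\qquad\nabla F(\xi^k)=O(d_k),
\]
then $\sum_kd_k<\infty$.
\end{lem}

See Appendix \ref{apA} for the proof. The lemma asks nothing of $\xi^{k+1}-\xi^k$. This is what permits a singular change of variables and an arbitrary choice of preimages.

\subsection{Convergence of Algorithm 1}
Write $X^k:=(\omega^k,u^k,z^k,\Lambda^k)$ and $(E_\omega,E_u,E_z,E_\Lambda):=X^{k+1}-X^k$, leaving the index $k$ implicit.

\begin{lem}[Boundedness and decrease]\label{lemD}
Let $\beta>2L$. Then $\{X^k\}$ is bounded. For $k\ge1$ we have $\|E_\Lambda\|\le L\|E_z\|$ and
\begin{equation}\label{desc}
\Upsilon(X^k)-\Upsilon(X^{k+1})\ge\tfrac12\|E_\omega\|^2_{H_1^k}+\tfrac12\|E_u\|^2_{H_2^k}+\tfrac{\beta-2L}2\|E_z\|^2.
\end{equation}
\end{lem}

This is proved in Appendix \ref{apB}. The decrease controls the full step under the following condition.

\begin{assump}[Sufficient overlap]\label{ov}
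There is $\mu>0$ such that $H_1^k\succeq\mu I$ and $H_2^k\succeq\mu I$ for all large $k$.
\end{assump}

\begin{rem}
Assumption 1 of \cite{CEM} requires the smallest entries $I_u^k$ and $I_\omega^k$ of
\[
\sum\nolimits_j|\mathcal S_ju^k|^2+\tfrac{2\alpha_1}\beta\operatorname{diag}(M_1^k)
\qquad\text{and}\qquad
\sum\nolimits_j\mathcal S_j^T|\omega^{k+1}|^2+\tfrac{2\alpha_2}\beta\operatorname{diag}(M_2^k)
\]
to be bounded away from zero. It implies the condition above, because $H_1^k\succeq\frac\beta2I_u^k\,I$ and $H_2^k\succeq\frac\beta2I_\omega^k\,I$.
\end{rem}

\begin{thm}\label{thm1}
Let $\mathcal G$ be pAGM or pIPM, and let $\beta>2L$. Suppose that $\{M_1^k\}$ and $\{M_2^k\}$ are bounded and that Assumption \ref{ov} holds. Then the iterates of Algorithm 1 satisfy $\sum_k\|X^{k+1}-X^k\|<\infty$, and they converge to a point $X^\star$ with $0\in\partial\Upsilon_\beta(X^\star)$.
\end{thm}

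The proof is in Appendix \ref{apC}.

Model I and the proof in \cite{CEM} concern pAGM and pIPM, but the printed statement of \cite[Theorem 1]{CEM} names the weighted intensity Gaussian metric (wIGM),
\[
g_t(x)=\frac{(|x|^2-f(t))^2}{2(f(t)+\varepsilon)}.
\]
Its gradient has no global Lipschitz constant. The statement is nevertheless true for this metric, with $L$ taken on an explicit ball that does not depend on $\beta$. The proof is in Appendix \ref{apD}.

\begin{cor}\label{cor1}
Theorem \ref{thm1} holds for wIGM if $\beta\ge4L$, where $L$ is a Lipschitz constant of $\nabla\mathcal G$ on $\{\|z\|\le2R\}$.
\end{cor}

\subsection{Convergence of Algorithm 2}
After a rescaling, Algorithm 2 has the form of Algorithm 1. This gives the next theorem, proved in Appendix \ref{apE}. In it, $H_2^k$ is defined by \eqref{hess} with $\beta_1$ in place of $\beta$.

\begin{thm}\label{thm2}
Let $\beta_1>2L$ and $\beta_2>2\tau\widehat L$. Suppose that $\{M_1^k\}$ and $\{M_2^k\}$ are bounded, and that $H_2^k\succeq\mu I$ for some $\mu>0$ and all large $k$. Then the iterates of Algorithm 2 converge to a stationary point of $\widehat\Upsilon+\mathbb I_{\mathscr X_1}(\omega)+\mathbb I_{\mathscr X_2}(u)$.
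\end{thm}

\subsection{Convergence without sufficient overlap}
For standard ADMM, Assumption \ref{ov} is a condition on all late iterates, and it is hard to check, as is pointed out in \cite{CEM}. By applying Lemma \ref{lemS} between Steps 1 and 2, we can do without it for the exit waves.

\begin{thm}\label{thm3}
Keep the hypotheses of Theorem \ref{thm1} except Assumption \ref{ov}. Then $\{z^k\}$ and $\{\Lambda^k\}$ converge, and each exit wave $\omega^k\circ\mathcal S_ju^k$ has a limit $\Psi_j$. If all entries of $\sum_j|\Psi_j|^2$ and $\sum_j\mathcal S_j^T|\Psi_j|^2$ are positive, then Assumption \ref{ov} holds, and so $\{X^k\}$ converges to a stationary point.
\end{thm}

The proof is in Appendix \ref{apF}.

\section{Conclusions}\label{sec5}
Convergence of the generalized ADMM for blind ptychography follows from one descent inequality and the classical {\L}ojasiewicz inequality in angular variables. Sufficient overlap is needed only to pass from the exit waves to their two factors. As in the theorems of \cite{CEM}, the subproblems are assumed to be solved exactly. We have not determined whether the probe and the image converge separately when the overlap degenerates.

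\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.
\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp. 5--16.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp. 91--129.
\bibitem{AGV} A. Awari, N. Gillis, and A. Vandaele, \emph{Alternating direction method of multipliers for nonlinear matrix decompositions}, arXiv:2512.17473.
\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis, \emph{The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM J. Optim., 17 (2007), pp. 1205--1223.
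\bibitem{CEM} H. Chang, P. Enfedaque, and S. Marchesini, \emph{Blind ptychographic phase retrieval via convergent alternating direction method of multipliers}, arXiv:1808.05802.
\bibitem{CYM} H. Chang, L. Yang, and S. Marchesini, \emph{Fast iterative algorithms for blind phase retrieval: A survey}, arXiv:2211.06619.
\bibitem{CCEK} Y. Chao, M. Ciebielski, J. Etesami, and M. Khadiv, \emph{Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem}, arXiv:2603.11919.
\bibitem{GGC} W. Gao, D. Goldfarb, and F. E. Curtis, \emph{ADMM for multiaffine constrained optimization}, arXiv:1802.09592.
\bibitem{GS} L. Grippo and M. Sciandrone, \emph{On the convergence of the block nonlinear Gauss--Seidel method under convex constraints}, Oper. Res. Lett., 26 (2000), pp. 127--136.
\bibitem{HLST} R. Hesse, D. R. Luke, S. Sabach, and M. K. Tam, \emph{Proximal heterogeneous block implicit-explicit method and application to blind ptychographic diffraction imaging}, SIAM J. Imaging Sci., 8 (2015), pp. 426--457.
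\bibitem{HP} L. T. K. Hien and D. Papadimitriou, \emph{Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints}, arXiv:2201.07657.
\bibitem{HLR} M. Hong, Z.-Q. Luo, and M. Razaviyayn, \emph{Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems}, SIAM J. Optim., 26 (2016), pp. 337--364.
\bibitem{Loj} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IHES lecture notes, 1965.
\bibitem{Ochs} P. Ochs, \emph{Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano}, arXiv:1602.07283.
\bibitem{SU} R. Schneider and A. Uschmajew, \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality}, arXiv:1402.5284.
\bibitem{GP} \emph{An efficient splitting method for Gross--Pitaevskii and Kohn--Sham energies with manifold constraints}, arXiv:2612.32633.
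\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lemS}}\label{apA}
\begin{proof}
The values $F(\xi^k)$ are bounded, so $\{v_k\}$ converges. After subtracting a constant from $F$ and from each $v_k$, we may assume $v_k\downarrow0$. Then $d_k\to0$ and $0\le F(\xi^k)\to0$. Hence $F$ vanishes on the compact set of cluster points of $\{\xi^k\}$.

Cover this set by finitely many of the neighborhoods in \eqref{loj}, each taken around a cluster point. Their union contains $\xi^k$ for all large $k$. Choose $\theta\in[\frac12,1)$ at least as large as each of their exponents. For large $k$ we have $F(\xi^k)\le1$ and $d_k\le1$, so $F(\xi^k)^\theta=O(d_k)$ and
\[
v_k^\theta\le\big(F(\xi^k)+d_k^2\big)^\theta\le F(\xi^k)^\theta+d_k^{2\theta}\le Cd_k
\]
with a constant $C$. For such $k$, either $d_k=0$, or $v_k>0$ and
\[
d_k=\frac{v_k-v_{k+1}}{d_k}\le C\,\frac{v_k-v_{k+1}}{v_k^\theta}\le C\int_{v_{k+1}}^{v_k}s^{-\theta}\,ds .
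\]
These integrals have a finite sum because $\theta<1$.
\end{proof}

\section{Proof of Lemma \ref{lemD}}\label{apB}
\begin{proof}
The gradient of the objective of Step 3 vanishes at $z^{k+1}$. By Step 4, this says that
\begin{equation}\label{mult}
\Lambda^{k+1}=-\nabla\mathcal G(z^{k+1})\qquad\forall k\ge0.
\end{equation}
Thus for $k\ge1$,
\[
\beta\|z^{k+1}-\mathcal A(\omega^{k+1},u^{k+1})\|=\|E_\Lambda\|\le L\|E_z\|.
\]
The triangle inequality gives $(\beta-L)\|z^{k+1}\|\le L\|z^k\|+\beta R$. Since $L<\beta-L$, the sequence $\{z^k\}$ is bounded. By \eqref{mult} and the compactness of $\mathscr X_1$ and $\mathscr X_2$, so is $\{X^k\}$.

Suppose that $x^+$ minimizes a smooth function $\phi$ over a convex set on which $\nabla^2\phi\succeq H$. Then $\phi(x)-\phi(x^+)\ge\frac12\|x-x^+\|_H^2$ on that set, because the linear term in Taylor's formula is nonnegative. We apply this to Steps 1--3, noting that the proximal terms vanish at the old iterate and are nonnegative at the new one. The three steps lower $\Upsilon$ by at least
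\[
\tfrac12\|E_\omega\|^2_{H_1^k},\qquad\tfrac12\|E_u\|^2_{H_2^k},\qquad\tfrac{\beta-L}2\|E_z\|^2,
\]
respectively. Step 4 raises it by $\|E_\Lambda\|^2/\beta\le\frac L2\|E_z\|^2$. Adding these four changes gives \eqref{desc}.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{apC}
\begin{proof}
For $k\ge1$ let $v_k:=\Upsilon(X^k)$ and $d_k:=\sqrt{v_k-v_{k+1}}$. Lemma \ref{lemD} and Assumption \ref{ov} give
\begin{equation}\label{step}
X^{k+1}-X^k=O(d_k).
\end{equation}
Consider the vector
\[
q^k:=\begin{pmatrix}
\nabla_\omega\Upsilon(\omega^{k+1},u^k,z^k,\Lambda^k)+\alpha_1M_1^kE_\omega\\
\nabla_u\Upsilon(\omega^{k+1},u^{k+1},z^k,\Lambda^k)+\alpha_2M_2^kE_u\\
\nabla_z\Upsilon(\omega^{k+1},u^{k+1},z^{k+1},\Lambda^k)\\
\nabla_\Lambda\Upsilon(X^{k+1})-E_\Lambda/\beta
\end{pmatrix}.
\]
Its first three blocks are the gradients of the objectives of Steps 1--3 at their minimizers, and its last block is zero by Step 4. Therefore
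\begin{equation}\label{vi}
\langle q^k,X-X^{k+1}\rangle\ge0\qquad\forall X\in\mathscr K.
\end{equation}
The iterates and the matrices $M_1^k,M_2^k$ are bounded, and $\nabla\Upsilon$ is Lipschitz on bounded sets. Hence \eqref{step} yields
\begin{equation}\label{close}
\nabla\Upsilon(X^{k+1})-q^k=O(d_k).
\end{equation}

For $a=(a',a'')\in\mathbb R^{\bar m}\times\mathbb R^{\bar m}$ and $b=(b',b'')\in\mathbb R^n\times\mathbb R^n$, define
\[
P_1(a):=C_\omega\sin(a')\circ e^{\mathrm ia''},\qquad P_2(b):=C_u\sin(b')\circ e^{\mathrm ib''}.
\]
The map $P(a,b,z,\Lambda):=(P_1(a),P_2(b),z,\Lambda)$ is analytic on a whole Euclidean space, and its image is $\mathscr K$. Put $F:=\Upsilon(P(\cdot))$. Choose any $\xi^k$ with $P(\xi^k)=X^{k+1}$ whose angles lie in $[0,2\pi]$. Then $\{\xi^k\}$ is bounded and $F(\xi^k)=v_{k+1}$.

By \eqref{vi}, $\xi^k$ is an unconstrained minimizer of $\langle q^k,P(\cdot)\rangle$, so $P'(\xi^k)^Tq^k=0$. Since the Jacobian $P'$ is bounded, the chain rule and \eqref{close} give
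\[
\nabla F(\xi^k)=P'(\xi^k)^T\big(\nabla\Upsilon(X^{k+1})-q^k\big)=O(d_k).
\]
Lemma \ref{lemS} now shows that $\sum_kd_k<\infty$. By \eqref{step}, $\sum_k\|X^{k+1}-X^k\|<\infty$, so $X^k$ converges to some $X^\star\in\mathscr K$. Finally $q^k\to\nabla\Upsilon(X^\star)$ by \eqref{close}, and the limit of \eqref{vi} is \eqref{stat}.
\end{proof}

\section{Proof of Corollary \ref{cor1}}\label{apD}
\begin{proof}
Here $\mathcal G$ is a polynomial. Appendices \ref{apB} and \ref{apC} use the constant $L$ only on the segments $[z^k,z^{k+1}]$ with $k\ge1$. It thus suffices to show that $\|z^k\|\le2R$ for $k\ge1$.

We have $\nabla g_t(x)=2(|x|^2-f(t))\,x/(f(t)+\varepsilon)$. Hence $\nabla\mathcal G(0)=0$, and for every $z\in\mathbb C^m$,
\[
\langle\nabla\mathcal G(z),z\rangle\ge\langle\nabla^2\mathcal G(0)z,z\rangle\ge-L\|z\|^2.
\]
Suppose that $\|\Lambda^k\|\le2LR$, which is true for $k=0$. Step 3 gives
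$\nabla\mathcal G(z^{k+1})+\beta z^{k+1}=\beta\mathcal A(\omega^{k+1},u^{k+1})-\Lambda^k$.
Taking the inner product with $z^{k+1}$ and using $\beta\ge4L$, we obtain
\[
(\beta-L)\|z^{k+1}\|\le(\beta+2L)R\le2(\beta-L)R.
\]
So $\|z^{k+1}\|\le2R$, and $\|\Lambda^{k+1}\|\le2LR$ by \eqref{mult}. The claim follows by induction.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{apE}
\begin{proof}
Set $\tilde z_l:=\sqrt{\beta_l}\,z_l$ and $\tilde\Lambda_l:=\Lambda_l/\sqrt{\beta_l}$. In these variables Algorithm 2 is Algorithm 1 with $\beta=1$ and
\[
\tilde{\mathcal A}(\omega,u):=\big(\sqrt{\beta_1}\,\mathcal A(\omega,u),\ \sqrt{\beta_2}\,\mathcal F\omega\big),\qquad
\tilde{\mathcal G}(\tilde z):=\mathcal G\big(\tilde z_1/\sqrt{\beta_1}\big)+\tau\widehat{\mathcal G}\big(\tilde z_2/\sqrt{\beta_2}\big).
\]
The function $\tilde{\mathcal G}$ is analytic, and its gradient has the Lipschitz constant $\max\{L/\beta_1,\tau\widehat L/\beta_2\}<\frac12$. The Hessian of Step 1 is at least $\beta_2I$, and that of Step 2 is $H_2^k$, so Assumption \ref{ov} holds. The only property of $\mathcal A$ used in Appendices \ref{apB} and \ref{apC} is that it is affine in each argument, and $\tilde{\mathcal A}$ shares it. Those proofs therefore apply. Undoing the scaling preserves convergence and stationarity.
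\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{apF}
\begin{proof}
Keep $v_k,d_k,P$ and $F$ from Appendix \ref{apC}. This time choose $\xi^k=(a^k,b^k,z^k,\Lambda^k)$, with angles in $[0,2\pi]$, such that $P(\xi^k)=(\omega^{k+1},u^k,z^k,\Lambda^k)$. At this point one factor has just been optimized and the other is about to be, as in the analysis of two-block methods in \cite{GS}.

By Appendix \ref{apB}, the decreases of $\Upsilon$ in Step 1, in Step 2, and in Steps 3--4 together are nonnegative. Their sum is $d_k^2$, so $v_{k+1}\le F(\xi^k)\le v_k$. We check that $\nabla F(\xi^k)=O(d_k)$ block by block.

\textbf{i) Probe.} The point $a^k$ is an unconstrained minimizer of the objective of Step 1 composed with $P_1$. Thus $\nabla_aF(\xi^k)=-\alpha_1P_1'(a^k)^TM_1^kE_\omega$. This is $O(d_k)$, because \eqref{desc} gives
\[
\alpha_1\|M_1^kE_\omega\|^2\le\|M_1^k\|\,\|E_\omega\|^2_{H_1^k}\le2\|M_1^k\|\,d_k^2.
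\]

\textbf{ii) Image.} Let $\phi_k$ be the objective of Step 2 composed with $P_2$, and put $h:=\nabla\phi_k(b^k)=\nabla_bF(\xi^k)$. We have $\phi_k(b^k)-\min\phi_k\le d_k^2$. The iterates, the matrices $M_2^k$, and $P_2$ with its first two derivatives are bounded. Hence $\|\nabla^2\phi_k\|\le\kappa$ everywhere, for some $\kappa>0$ independent of $k$. By Taylor's formula,
\[
\min\phi_k\le\phi_k(b^k-h/\kappa)\le\phi_k(b^k)-\|h\|^2/(2\kappa),
\]
so $\|h\|^2\le2\kappa d_k^2$.

\textbf{iii) Remaining blocks.} Let $r:=z^k-\mathcal A(\omega^{k+1},u^k)$. Then $\nabla_\Lambda F(\xi^k)=r$, and $\nabla_zF(\xi^k)=\beta r$ by \eqref{mult}. Step 4 gives
\[
r=-E_z+E_\Lambda/\beta+\mathcal A(\omega^{k+1},E_u).
\]
Since $\beta\|\mathcal A(\omega^{k+1},E_u)\|^2\le\|E_u\|^2_{H_2^k}$, Lemma \ref{lemD} shows that $r=O(d_k)$.

Lemma \ref{lemS} gives $\sum_kd_k<\infty$. As $E_z$ and $E_\Lambda$ are $O(d_k)$, the sequences $\{z^k\}$ and $\{\Lambda^k\}$ converge. By Step 4 so does $\mathcal A(\omega^k,u^k)$, and hence so does each exit wave $\Psi_j^k:=\omega^k\circ\mathcal S_ju^k$. Finally, the amplitude constraints give, entrywise,
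\[
\sum\nolimits_j|\mathcal S_ju^k|^2\ge C_\omega^{-2}\sum\nolimits_j|\Psi_j^k|^2,\qquad
\sum\nolimits_j\mathcal S_j^T|\omega^{k+1}|^2\ge C_u^{-2}\sum\nolimits_j\mathcal S_j^T|\Psi_j^{k+1}|^2 .
\]
If the limits of the right-hand sides have positive entries, then Assumption \ref{ov} follows from \eqref{hess}, and Theorem \ref{thm1} applies.
\end{proof}

\end{document}
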